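# Differentially Private Empirical Risk Minimization with Input Perturbation for Arbitrary Losses: An Effective Resistance Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In input perturbation, every data contributor randomizes her example once, and the database learns from the results without adding noise. Fukuchi, Tran and Sakuma showed that, for a quadratic loss, the model can be far more private than the individual submissions. They left other losses open. We determine the privacy that a given perturbation provides for all losses at once, in the high-privacy regime. First, one-dimensional quadratic losses are the hardest case. If their thresholded minimizers are $(\epsilon,\delta)$-private, then every learner that ignores the order of the examples is $(\epsilon+O(\epsilon^2\log^2(1/\delta)),O(n^3\delta))$-private. This holds for every randomizer and every database of size $n$. Second, the privacy parameter is governed, with the exact leading constant, by an effective resistance in a network built from the data. Neither result depends on the dimension or needs a bound on the local privacy parameter. As consequences, we obtain the sharp worst-case privacy of shuffled Gaussian noise in any dimension, and excess risk $\tilde O(1/n)$ for all smooth losses on well-spread data in one or two dimensions.

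## 1 Introduction

Differential privacy limits what a published result reveals about any one record (Dwork et al., 2006). For empirical risk minimization (ERM), the standard mechanisms ask a trusted database to randomize the output, the objective or the gradients (Chaudhuri et al., 2011; Kifer et al., 2012; Bassily et al., 2014). Local privacy removes this trust, but with one round of communication it can make even convex learning exponentially expensive (Dagan and Feldman, 2020).

Fukuchi et al. (2017) proposed a middle course. Each contributor adds a little noise, of variance proportional to $1/n$, and the database solves an ordinary regularized ERM problem. A submission is only weakly protected, but the model is protected by the noise of all $n$ contributors. Their proof needs a quadratic loss, for which the noise terms add up to those of objective perturbation.

This paper asks how much the noise of the other contributors protects a record when the loss is arbitrary. We fix the perturbation first and let the loss and the learner be chosen afterwards. The goal is an answer that is tight for each perturbation and each database, including the small noise levels for which input perturbation was designed.

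**Table 1.** Model privacy obtained from the contributors' noise. Here $L=\log(1/\delta)$ and $\epsilon_0$ is the local privacy parameter. The resistance $\rho$ and the exposure $\kappa$ are defined in Section 3.2.

| Analysis | Learner | Model privacy | Requirement |
|---|---|---|---|
| Fukuchi et al. (2017) | ERM for one quadratic loss | prescribed $\epsilon$ | noise tailored to that loss |
| Feldman et al. (2021) | any symmetric learner | $O(\sqrt{e^{\epsilon_0}L/n})$ | $e^{\epsilon_0}\lesssim n/L$ |
| This paper | any symmetric learner | $\sqrt{2\rho L}+O((\rho+\kappa)L)$, for each database | $(\rho+\kappa)L$ small; any $\epsilon_0\le\infty$ |

**Related Work.** A learner that ignores order sees only the shuffled submissions, so our question concerns amplification by shuffling (Cheu et al., 2019; Erlingsson et al., 2019). The blanket and clone arguments (Balle et al., 2019; Feldman et al., 2021) rely on a component that the other contributors' output laws share with each other or with the target. They give no amplification for additive noise of variance $1/n$. For Gaussian noise of constant variance, Liew and Takahashi (2022) analyzed databases in which all other records coincide. Takagi and Liew (2026) gave asymptotic upper and lower bounds beyond pure local privacy, which need not agree.

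The closest work is that of Shvets (2026). For binary inputs and a fixed finite output alphabet with full support, he linearizes the likelihood ratio as $n\to\infty$. His inverse-covariance constant is our resistance in that setting. Han and Niles-Weed (2024) prove dimension-free divergence bounds for permutation mixtures. Peres and Sly (2014) hide a deleted point of a perturbed lattice by shifting other points along random paths, an idea related to our expansion. Kang et al. (2020) study input noise for one particular learner, gradient descent.

**Our Contribution.**

- Privacy for all losses reduces to privacy for one-dimensional quadratic losses, with no assumption on the randomizer or the data (Theorem 1). Equivalently, scoring each submission and thresholding the total is an essentially optimal attack.
- The privacy parameter is determined by an effective resistance (Theorem 2; Table 1, line 3). The upper bound holds for finite $n$ and arbitrary output spaces.
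- Maximizing over databases gives a bound for every locally private randomizer, and the exact asymptotics for Gaussian noise (Corollaries 1 and 2).
- For small additive noise, the required variance changes its behavior at dimension two. This yields a mechanism that is differentially private for every loss, with a deterministic database (Theorem 3).

All proofs are in the appendix.

## 2 Problem Definition and Preliminary

Let $D=(z_1,\dots,z_n)\in\mathcal Z^n$ with $n\ge4$. A *randomizer* is a family $(R_z)_{z\in\mathcal Z}$ of probability measures on a measurable space $\mathcal Y$. Put $Q_j=R_{z_j}$ and $\bar Q=\sum_jQ_j$. The contributors, the database and the model user act as follows.

1. The randomizer is announced.
2. Contributor $j$ independently draws $Y_j\sim Q_j$ and submits it.
3. The database applies a learner to $Y=(Y_1,\dots,Y_n)$ and gives the output to the model user.

A learner is *symmetric* if permuting its input does not change its output law. ERM is symmetric for every loss, provided that ties are broken using only the objective. Any other learner becomes symmetric if it first shuffles its input.

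Throughout, $0<\delta\le1/n$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Functions $v:\mathcal Y\to\mathbb R$ are bounded and measurable. We write $Pv=\int v\,dP$ and $\operatorname{osc}v=\sup v-\inf v$.

**Model privacy.** Neighboring databases differ in one example. We use the database-wise form of differential privacy (Soria-Comas et al., 2017).

**Definition 1.** A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-private at $D$* if, for every neighbor $D'$ and event $A$,
$$\Pr[\mathcal M(D')\in A]\le e^\epsilon\Pr[\mathcal M(D)\in A]+\delta,$$
and the same holds with $D$ and $D'$ exchanged. It is *$(\epsilon,\delta)$-differentially private* if this is true at every $D$.

The privacy of a learner always refers to its composition with the randomizer. Let $\epsilon^*(D,\delta)$ be the infimum of those $\epsilon$ for which every symmetric learner is $(\epsilon,\delta)$-private at $D$. To bound it, it suffices to compare $\mathbb E_Df(Y)$ and $\mathbb E_{D'}f(Y)$ for symmetric $f:\mathcal Y^n\to[0,1]$.

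**Data privacy.** The randomizer is *$\epsilon_0$-locally private* if $R_z\le e^{\epsilon_0}R_{z'}$ for all $z,z'$.

**Utility.** For a loss $\ell$ and a model class $\mathcal W$, let $J(w;D)=\frac1n\sum_j\ell(w,z_j)$. The excess empirical risk of $w$ is $J(w;D)-\min_{w'}J(w';D)$. We assume that minimizers exist.

## 3 Input Perturbation for Arbitrary Losses

### 3.1 Loss Functions for Input Perturbation

The simplest quadratic loss on the submissions is $\frac12w^2-v(y)w$ with $w\in\mathbb R$. Its empirical minimizer is $\frac1n\sum_jv(Y_j)$. A *threshold learner* publishes one bit: whether this minimizer exceeds a fixed number.

**Theorem 1.** *Let the randomizer and $D$ be arbitrary. Let $1/n\le\epsilon\le c/L$ and $\delta\le n^{-4}$. If every threshold learner is $(\epsilon,\delta)$-private at $D$, then every symmetric learner is*
$$(\epsilon+C\epsilon^2L^2,\ Cn^3\delta)\text{-private at }D.$$
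*Consequently, the same implication holds for differential privacy.*

When $\epsilon L^2\to0$, allowing non-convex losses, arbitrary training procedures, or publication of the whole unordered data set therefore increases $\epsilon$ by a factor of only $1+o(1)$.

### 3.2 Resistance of a Database

**Definition 2.** The *energy* of $v$ and the *resistance* between two examples are
$$\mathcal E(v)=\sum_{j=1}^n\operatorname{Var}_{Q_j}(v),\qquad \rho(z,z')=\sup\{(R_zv-R_{z'}v)^2:\mathcal E(v)\le1\}.$$
The resistance of $D$ is $\rho=\sup_{z\in\mathcal Z,\,i\le n}\rho(z,z_i)$. The *exposure* $\kappa$ of $D$ is the least number such that $R_z\le\kappa\bar Q$ for all $z$.

If $\mathcal Y$ is finite, join $y$ and $y'$ by a wire of conductance $\sum_jQ_j(y)Q_j(y')$. Then $\mathcal E$ is the Dirichlet energy of this network. The number $\rho(z,z')$ is the effective resistance for a unit current that enters according to $R_z$ and leaves according to $R_{z'}$.

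Small exposure means that no submission, viewed alone, points to one contributor. This resembles crowd-blending privacy (Gehrke et al., 2012). Always $\kappa\ge1/n$.

When $\rho$ and $\kappa$ are finite, each difference $R_z-Q_i$ has a *potential*, which is a function $v$ satisfying
$$R_z-Q_i=\sum_{j=1}^n(v-Q_jv)\,Q_j \tag{1}$$
as signed measures. It obeys $\mathcal E(v)=\rho(z,z_i)$ and $|v-Q_jv|\le\rho+\kappa$ (Lemma 2).

### 3.3 Privacy of Input Perturbation

**Theorem 2.**

*(a) If $(\rho+\kappa)L\le c$, then*
$$\epsilon^*(D,\delta)\le\sqrt{2\rho L}+C(\rho+\kappa)L.$$

*(b) Along any sequence of randomizers, databases and values of $\delta$ with $\delta\le\rho$ and $(\rho+\kappa)^2L/\rho\to0$,*
$$\epsilon^*(D,\delta)=(1+o(1))\sqrt{2\rho\log(\sqrt\rho/\delta)}.$$

*The lower bound in (b) is attained by a threshold learner. Both upper bounds remain true if $\rho$ and $\kappa$ are replaced throughout by upper estimates.*

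The expression in (b) is also the leading term for a Gaussian mechanism whose ratio of sensitivity to noise is $\sqrt\rho$. Both theorems rest on the following linearization of the likelihood ratio.

**Lemma 1.** *Let $m\ge1$ be an integer, and suppose $\sqrt{m\rho}+m\kappa\le\eta\le1/48$. Let $D'$ result from replacing $z_i$ by $z$. Let $v$ be the potential in (1), and put $T=\sum_j(v(Y_j)-Q_jv)$. Then every symmetric $f:\mathcal Y^n\to[0,1]$ satisfies*
$$\big|\mathbb E_{D'}f-\mathbb E_D[(1+T)f]\big|\le1152\,\eta^2\,\mathbb E_Df+2\sqrt n\,e^{-m}.$$

The idea is as follows. Equation (1) writes the change in one contributor's law as a sum of small reweightings of everybody's laws. Because $f$ is symmetric, the $j$th reweighting can be moved onto the submission of contributor $j$. This produces $T$ and a random remainder of the same form as the original change, but smaller by a factor of about $\sqrt\rho$. We repeat the step $m$ times, never reusing a contributor.

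The resistance must be small for all replacements, not only for the one under test. To see this, join two terminals by $k^2$ disjoint paths of $k$ edges. Let each edge be a contributor who reports a uniformly random endpoint, and let the target report one of the terminals. The resistance between the terminals is $4/k$. However, the counts at the inner vertices of a path reveal all its reports unless they all point the same way. The target is therefore exposed with probability at least $1-k^22^{1-k}$.

**Worst-case databases.** Define
$$\chi=\sup_{z,z',z''}\int\frac{(dR_z-dR_{z'})^2}{dR_{z''}}.$$

**Corollary 1.** *Suppose that the randomizer is $\epsilon_0$-locally private and $e^{\epsilon_0}L\le cn$. Then every symmetric learner is $(\epsilon,\delta)$-differentially private with*
$$\epsilon=\sqrt{2\chi L/n}+Ce^{\epsilon_0}L/n.$$
*Moreover, $\chi/(n+e^{\epsilon_0})\le\sup_D\rho\le\chi/n$. The lower bound already holds over databases with $n-1$ equal examples.*

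Since $\chi\le2e^{\epsilon_0}$, this recovers line 2 of Table 1.

**Corollary 2.** *Fix $\sigma>0$ and $s>1$. Let $\mathcal Z$ be the Euclidean unit ball of $\mathbb R^d$ and $R_z=\mathcal N(z,\sigma^2I)$. As $n\to\infty$, uniformly in $d$,*
$$\sup_D\epsilon^*(D,n^{-s})=(1+o(1))\sqrt{\frac{(2s-1)\chi\log n}{n}}.$$
*Here $\chi=\sup_{z,z',z''}\big(e^{\|a\|^2}+e^{\|b\|^2}-2e^{\langle a,b\rangle}\big)$, where $a=(z-z'')/\sigma$ and $b=(z'-z'')/\sigma$.*

### 3.4 Input Perturbation Method and Utility Analysis

We now turn to small noise. Let $\mathcal Z=\mathcal Y=[0,1]^d$ and $\sigma=2^{-k}$ with an integer $k\ge1$. Partition the cube into *cells* of side $\sigma$, and fix $\omega\in(0,1]$. Call $D$ *spread* if every cell contains between $\omega n\sigma^d$ and $n\sigma^d/\omega$ examples. Put $K=\frac14(2e)^{-d}\omega n\sigma^d$ and
$$\Gamma(\sigma)=\begin{cases}\sigma^{-2},&d=1,\\ \sigma^{-2}\log(1/\sigma),&d=2,\\ \sigma^{-d},&d\ge3.\end{cases}$$

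> **Algorithm 1 (contributor $j$).** Submit a point $Y_j\in[0,1]^d$ drawn with density proportional to $\exp(-\|y-z_j\|_1/\sigma)$.
>
> **Algorithm 2 (database).** If some cell contains fewer than $2K$ submissions, publish $\bot$. Otherwise publish $w^{in}=\arg\min_{w\in\mathcal W}J(w;Y)$.

The check plays the role of the test in propose-test-release (Dwork and Lei, 2009), but needs no noise of its own.

**Theorem 3.** *Let $\epsilon\le1$. All constants here may depend on $d$ and $\omega$. If $\Gamma(\sigma)\le cn\epsilon^2/L$, then (a) and (b) hold.*

*(a) Algorithm 1 is $(2d/\sigma)$-locally private. For every loss and model class, the output of Algorithm 2 is $(\epsilon,\delta)$-differentially private over all databases.*

*(b) If $D$ is spread, then $\bot$ has probability at most $\delta$. Suppose also that, for every $w$, the gradient $\nabla_z\ell(w,\cdot)$ is bounded by $\zeta$ and is $\lambda$-Lipschitz. Then $w^{in}$ has expected excess empirical risk $O((\zeta+\lambda)\sigma^2)$.*

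*(c) Without the condition on $\Gamma(\sigma)$, if $D$ is spread and $\sigma\le c$, then $\rho\asymp\Gamma(\sigma)/n$. If all threshold learners are also $(\epsilon,\delta)$-private at $D$ with $\delta\le1/(4n)$, then $\Gamma(\sigma)\le Cn\epsilon^2$.*

Part (b) needs no convexity and no bound on the size of $\mathcal W$.

### 3.5 Balancing Local Privacy and Utility

Increasing $\sigma$ strengthens local privacy and increases the risk bound. The smallest $\sigma$ allowed by Theorem 3 gives excess risk
$$O\Big(\frac{L}{n\epsilon^2}\Big)\ \ (d=1),\qquad O\Big(\frac{L\log n}{n\epsilon^2}\Big)\ \ (d=2),\qquad O\Big(\Big(\frac L{n\epsilon^2}\Big)^{2/d}\Big)\ \ (d\ge3).$$

For $d=1$ the local parameter is $O(\epsilon\sqrt{n/L})$. Up to logarithms, the variance $1/n$, local parameter $\sqrt n$ and risk $1/n$ stated by Fukuchi et al. for quadratic losses thus extend to all smooth losses on spread data with $d\le2$. For $d\ge3$, part (c) shows that variance $1/n$ cannot protect all losses.

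## 4 Conclusion

A perturbation that protects thresholded means protects every symmetric learner almost equally well, and an effective resistance measures the protection. A record can be hidden by long chains of slightly overlapping contributors, even when no contributor could plausibly have produced both of its possible values.

Three limitations remain. Theorem 1 requires $\epsilon\lesssim1/\log(1/\delta)$, and we do not know whether it has an analogue for constant $\epsilon$. The constants in our second-order terms are large. Finally, protecting all losses at once is costly in high dimension, where noise tailored to a known loss can do much better.

## A Notation

| Notation | Description |
|---|---|
| $Q_j$, $\bar Q$ | law of submission $j$, and the sum of these laws |
| $\mathcal E$, $\rho$, $\kappa$ | energy, resistance and exposure of $D$ |
| $\mathbb E$, $\Pr$ | expectation and probability under $D$ |
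| $\mathbb E'$, $\Pr'$ | the same under a neighbor $D'$ |
| $Y_S$ | $(Y_j)_{j\in S}$ |

## B Proof of Lemma 1

We first establish three auxiliary lemmas.

**Lemma 2.** *Suppose $\kappa<\infty$, and suppose $R_zu=Q_iu$ whenever $\mathcal E(u)=0$, as is the case if $\rho<\infty$. Then (1) has a solution $v$ with*
$$\mathcal E(v)=R_zv-Q_iv=\rho(z,z_i),\qquad \min_jQ_jv-\kappa\le v\le\max_jQ_jv+\kappa.$$
*In particular, $|v-Q_jv|\le\kappa+\rho$ for all $j$.*

*Proof.* Choose versions of $p_j=dQ_j/d\bar Q$ and $g=d(R_z-Q_i)/d\bar Q$ such that $p_j\ge0$, $\sum_jp_j=1$ and $|g|\le\kappa$ everywhere. On $L^2(\bar Q)$ define $\Delta v=v-\sum_jp_j\,Q_jv$. Then
$$\langle u,\Delta v\rangle=\sum_j\operatorname{Cov}_{Q_j}(u,v).$$

The operator $\Delta$ is self-adjoint and differs from the identity by a finite-rank operator. Its range is therefore the orthogonal complement of its kernel. Elements of the kernel are bounded and have zero energy, so they are orthogonal to $g$. Hence $\Delta v=g$ has a solution, and this equation is (1).

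The version $v=g+\sum_jp_jQ_jv$ satisfies the pointwise bounds. By (1) and Cauchy–Schwarz, $R_zu-Q_iu\le\sqrt{\mathcal E(u)\mathcal E(v)}$, with equality for $u=v$. This gives the identities. Finally, $|Q_jv-Q_{j'}v|\le\sqrt{\rho\,\mathcal E(v)}\le\rho$. ∎

**Lemma 3.** *If $|S|(\kappa+\rho)\le1/4$, then deleting the contributors in $S$ leaves a database with exposure at most $2\kappa$ and resistance at most $2\rho$.*

*Proof.* The first claim follows from $\sum_{j\in S}Q_j\le|S|\kappa\bar Q$. For the second, use $Q_i\le\kappa\bar Q$ to obtain
$$\operatorname{Var}_{Q_i}(v)=\sum_j\int p_j(v-Q_iv)^2dQ_i\le2\sum_j\int p_j(v-Q_jv)^2dQ_i+2\max_j(Q_jv-Q_iv)^2\le2(\kappa+\rho)\mathcal E(v).$$
So the deletion removes at most half of the energy of any $v$. ∎

The next inequality is of a known type (Giné et al., 2000; Keller et al., 2023). We prove the form that we need.

**Lemma 4.** *Let $h=\sum_Sh_S$, where $h_S$ is a bounded function of $Y_S$ with values in a Hilbert space and has mean zero in each of its variables. For $q\ge2$,*
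$$\mathbb E\|h\|^q\le\sum_{U\subseteq[n]}\mathbb E\,W_U^{q/2},\qquad W_U=(2q)^{2|U|}\sum_{S\supseteq U}(3q)^{|S\setminus U|}\,\mathbb E\big[\|h_S\|^2\mid Y_U\big].$$

*Proof.* By Taylor's theorem,
$$\|x+u\|^q\le\|x\|^q+q\|x\|^{q-2}\langle x,u\rangle+\tfrac{q^2}2\|u\|^2(\|x\|+\|u\|)^{q-2}.$$
The last factor is at most $e\|x\|^{q-2}$ if $\|u\|\le\|x\|/q$, and at most $((q+1)\|u\|)^{q-2}$ otherwise. We also have $(s+t)^{q/2}\ge s^{q/2}+\frac q2s^{q/2-1}t$ for $s,t\ge0$. So every centered random vector $X$ satisfies
$$\mathbb E\|x+X\|^q\le\big(\|x\|^2+3q\,\mathbb E\|X\|^2\big)^{q/2}+(2q)^q\,\mathbb E\|X\|^q. \tag{2}$$

We use induction on the number of variables; with no variables the claim is trivial. Write $h=h'+h''$, where $h''$ collects the terms with $n\in S$, and apply (2) in the variable $Y_n$.

The first resulting term is the $q$th power of the norm of $(h',\sqrt{3q}\,h'')$ in $\mathcal H\oplus L^2(Q_n;\mathcal H)$, where $\mathcal H$ is the original space. The induction hypothesis for this function of $n-1$ variables gives the terms with $n\notin U$. The induction hypothesis for $h''$, with $Y_n$ fixed, gives the terms with $n\in U$. ∎

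*Proof of Lemma 1.* Assume $i=1$. For a signed measure $\nu$, put $f[\nu]=\int f(y,Y_2,\dots,Y_n)\,\nu(dy)$. Then $\mathbb E'f-\mathbb Ef=\mathbb Ef[R_z-Q_1]$.

**Step 1: an exchange identity.** Let $S\subseteq\{2,\dots,n\}$ with $|S|<m$, let $G$ be a bounded function of $Y_S$, and let $z'\in\mathcal Z$. Since $m(\kappa+\rho)\le\eta$, Lemmas 2 and 3 give a potential $u$ of $R_{z'}-Q_1$ in the database with $S$ deleted. For $j\notin S$ put $\xi_j=u(Y_j)-Q_ju$. Then
$$\sum_{j\notin S}\mathbb E\xi_j^2\le a:=\frac{2\eta^2}m,\qquad|\xi_j|\le b:=\frac{2\eta}m. \tag{3}$$
We claim that
$$\mathbb E\big[G\,f[R_{z'}-Q_1]\big]=\sum_{j\notin S}\mathbb E[G\xi_jf]+\sum_{j\notin S}\mathbb E\big[G\xi_j\,f[Q_j-Q_1]\big]. \tag{4}$$

By (1), the left side equals $\sum_{j\notin S}\mathbb E\big[Gf[(u-Q_ju)Q_j]\big]$. The term $j=1$ is $\mathbb E[G\xi_1f]$. For $j\ne1$, both $y$ and $Y_j$ are integrated against $Q_j$, and exchanging them changes neither $f$ nor $G$. That term therefore equals $\mathbb E[G\xi_jf[Q_j]]$. Writing $Q_j=Q_1+(Q_j-Q_1)$ proves (4).

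**Step 2: expansion over paths.** A *path* is a sequence $\pi=(j_1,\dots,j_l)$ of distinct indices. Attach a function $v_\pi$ to each path of length less than $m$:

- the empty path gets $v$;
- a path containing $1$ gets $0$;
- any other path gets the potential of $Q_{j_l}-Q_1$ in the database with $j_1,\dots,j_l$ deleted.

Define
$$\xi_\pi=\prod_{r=1}^l\Big(v_{(j_1,\dots,j_{r-1})}(Y_{j_r})-Q_{j_r}v_{(j_1,\dots,j_{r-1})}\Big),\qquad h_l=\sum_{|\pi|=l}\xi_\pi.$$
Then $h_1=T$, and $m$ rounds of (4) give
$$\mathbb E'f-\mathbb Ef=\sum_{l=1}^m\mathbb E[h_lf]+\sum_{|\pi|=m}\mathbb E\big[\xi_\pi f[Q_{j_m}-Q_1]\big]. \tag{5}$$

Summing over the last index first, (3) yields $\sum_{|\pi|=l}\mathbb E\xi_\pi^2\le a^l$. Paths with different index sets give orthogonal variables, and each index set carries $l!$ paths. Group the last sum in (5) by $j_m$ and use $|f[Q_j-Q_1]|\le1$. By Cauchy–Schwarz, its absolute value is at most
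$$\sum_j\mathbb E\Big|\sum_{\pi:\,j_m=j}\xi_\pi\Big|\le\sqrt{n\,m!\,a^m}\le\sqrt n\,(2\eta^2)^{m/2}\le\sqrt n\,e^{-m}.$$

**Step 3: the higher-order terms.** Fix $2\le l\le m$ and let $q=2m/l\ge2$. Apply Lemma 4 to $h_l$. Its component $h_S$ is the sum of $\xi_\pi$ over the orderings of $S$, so $h_S^2\le l^l\sum_\pi\xi_\pi^2$.

Let $|U|=r\le l$. The elements of $U$ can be placed in a path in at most $l^r$ ways. For each placement, bound the squared factors at those positions by $b^2$, and sum over the other positions from last to first using (3). This gives
$$W_U\le(2q)^{2r}(3q)^{l-r}l^{l+r}b^{2r}a^{l-r}=(2qlb)^{2r}(3qla)^{l-r}=(8\eta)^{2r}(12\eta^2)^{l-r}\le(8\eta)^{2l}.$$
In addition,
$$\sum_U\mathbb EW_U\le(4q^2+3q)^l(la)^l=\big((16q+12)\eta^2\big)^l\le q^l(8\eta)^{2l}.$$
Hence $\mathbb E|h_l|^q\le q^l(8\eta)^{lq}\le(12\eta)^{lq}$, because $q^{1/q}<3/2$. With $t=(24\eta)^l$,
$$|\mathbb E[h_lf]|\le t\,\mathbb Ef+t^{1-q}\,\mathbb E|h_l|^q\le t\,(\mathbb Ef+4^{-m}).$$
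Finally, $\sum_{l\ge2}(24\eta)^l\le1152\eta^2\le1/2$. Substituting these bounds in (5) proves the lemma. ∎

In the remaining proofs we take $m=\lceil3L\rceil\le4L$ and write $\gamma=1152\eta^2$. Lemma 1 then gives
$$\big|\mathbb E'f-\mathbb E[(1+T)f]\big|\le\gamma\,\mathbb Ef+\delta^2. \tag{6}$$

## C Proof of Theorem 1

We show that privacy for threshold learners forces small exposure and resistance once rare submissions are discarded.

**Lemma 5.** *Let $\epsilon\le1$. If all threshold learners are $(\epsilon,\delta)$-private at $D$, then for all $z$, $i$ and $v$,*
$$|R_zv-Q_iv|\le2\epsilon\sqrt{\mathcal E(v)}+n\delta\operatorname{osc}v.$$

*Proof.* Replace $z_i$ by $z$. Let $V=\sum_jv(Y_j)$ and $\mu=\mathbb EV$. Then
$$R_zv-Q_iv=\int_\mu^\infty\big({\Pr}'[V>t]-\Pr[V>t]\big)dt+\int_{-\infty}^\mu\big(\Pr[V<t]-{\Pr}'[V<t]\big)dt.$$
The integrands are at most $2\epsilon\Pr[V>t]+\delta$ and $2\epsilon\Pr[V<t]+\delta$, respectively. Both vanish outside a common interval of length $n\operatorname{osc}v$. Now use $\mathbb E|V-\mu|\le\sqrt{\mathcal E(v)}$, and repeat the argument for $-v$. ∎

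**Lemma 6.** *Let $A_z$ be the positive set in a Hahn decomposition of $R_z-\kappa_0\bar Q$. Suppose that, for all $z$, $i$ and $v$,*
$$R_z(A_z)\le\alpha,\qquad|R_zv-Q_iv|\le r\sqrt{\mathcal E(v)}+\alpha\operatorname{osc}v.$$
*Put $\beta=2n\alpha$ and $\tau=3\beta+r\sqrt{n\beta}$, and assume $\tau\le1/2$. Then there is a randomizer $\tilde R$, with each $\tilde R_z$ within total variation distance $\beta$ of $R_z$, whose parameters at $D$ satisfy*
$$\tilde\kappa\le2\kappa_0,\qquad\sqrt{\tilde\rho}\le\frac r{1-\tau}+\sqrt{8\kappa_0\tau}.$$

*Proof.* Let $B=\bigcup_jA_{z_j}$. Then $\kappa_0\bar Q(B)\le n\alpha$, so $R_z(A_z\cup B)\le(n+1)\alpha\le\beta$. Let $\tilde R_z$ be $R_z$ conditioned on the complement of $A_z\cup B$. Then
$$\tilde R_z\le2\kappa_0\bar Q|_{B^c}\le2\kappa_0\sum_j\tilde Q_j.$$

Also $\operatorname{Var}_{Q_j}(v)\le\operatorname{Var}_{\tilde Q_j}(v)+\beta(\operatorname{osc}v)^2$. Therefore
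$$M(v):=\sup_{z,i}|\tilde R_zv-\tilde Q_iv|\le r\sqrt{\tilde{\mathcal E}(v)}+\tau\operatorname{osc}v. \tag{7}$$

Suppose $\tilde{\mathcal E}(v)=0$. After a change on a $\sum_j\tilde Q_j$-null set, $v$ takes only the values $\tilde Q_jv$. Then $\operatorname{osc}v\le M(v)$, and (7) gives $M(v)=0$. So Lemma 2 applies to $\tilde R$.

For the potential $v$ of $\tilde R_z-\tilde Q_i$, that lemma gives $\tilde\rho(z,z_i)=\tilde{\mathcal E}(v)\le M(v)$ and $\operatorname{osc}v\le M(v)+4\kappa_0$. By (7),
$$(1-\tau)M(v)\le r\sqrt{M(v)}+4\kappa_0\tau.$$
Solving this quadratic inequality proves the claim. ∎

*Proof of Theorem 1.* The assumptions imply $\epsilon\le c$ and $n\ge1/c$, and we take $c$ small.

Let $\kappa_0=8\epsilon$, fix $z$, and write $\alpha_z=R_z(A_z)$. Let $N$ be the number of submissions in $A_z$. Then $\mathbb EN=\bar Q(A_z)\le\alpha_z/(8\epsilon)$. Since $n\epsilon\ge1$, some $i$ has $Q_i(A_z)\le\alpha_z/8$. Replace $z_i$ by $z$, and sum the privacy inequality over the threshold events $\{N>t\}$ for $t=0,\dots,n-1$. This gives
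$$\tfrac78\alpha_z\le\mathbb E'N-\mathbb EN\le2\epsilon\,\mathbb EN+n\delta\le\tfrac14\alpha_z+n\delta,$$
so $\alpha_z\le2n\delta$.

By Lemma 5, we may apply Lemma 6 with $\alpha=2n\delta$ and $r=2\epsilon$. Here $\beta=4n^2\delta$ and $\tau\le12/n^2+4\epsilon/\sqrt n\le\epsilon$. Thus $\tilde\kappa\le16\epsilon$ and $\sqrt{\tilde\rho}\le12\epsilon$.

Passing between $R$ and $\tilde R$ changes the law of $Y$ by at most $4n^3\delta$ in total variation, for every database. We may therefore work with $\tilde R$. Under it, threshold learners are $(\epsilon,\delta_1)$-private at $D$ with $\delta_1=O(n^3\delta)$, and (6) holds with $\eta=28\epsilon m$.

Put $\epsilon'=\epsilon+8\gamma$, which is $\epsilon+O(\epsilon^2L^2)$ and at most $1$. Then $e^{\epsilon'}-2\gamma\ge e^\epsilon$ and $e^{-\epsilon'}+2\gamma\le e^{-\epsilon}$. Fix a neighbor and a symmetric $f$. The event $H=\{1+T+\gamma>e^{\epsilon'}\}$ is a threshold event. Applying (6) first to $f$ and then to $\mathbf 1_H$,
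$$\mathbb E'f-e^{\epsilon'}\mathbb Ef\le\mathbb E\big[(1+T+\gamma-e^{\epsilon'})\mathbf 1_H\big]+\delta^2\le{\Pr}'[H]-e^\epsilon\Pr[H]+2\delta^2\le\delta_1+2\delta^2.$$
In the same way, with $H=\{1+T-\gamma<e^{-\epsilon'}\}$,
$$e^{-\epsilon'}\mathbb Ef-\mathbb E'f\le e^{-\epsilon}\Pr[H]-{\Pr}'[H]+2\delta^2\le\delta_1+2\delta^2.$$
These are the two required inequalities. ∎

## D Proof of Theorem 2

**Upper bounds.** Let $b=\rho+\kappa$ and $\eta=\sqrt{m\rho}+m\kappa$. If $bL\le c$, then (6) holds with $\gamma=O(bL)$.

The variable $T$ has variance at most $\rho$, and its summands are independent, centered and bounded by $b$. Put $t(x)=\sqrt{2\rho x}+bx$. Bernstein's inequality gives $\Pr[\pm T>t(x)]\le e^{-x}$. Integrating, for $x\ge1$,
$$\mathbb E(\pm T-t(x))_+\le(\sqrt\rho+b)e^{-x}.$$

For $1\le x\le L+2$, define $\epsilon$ by $1-e^{-\epsilon}=t(x)+\gamma$. Then $\epsilon=\sqrt{2\rho x}+O(bL)$ and $e^\epsilon\le2$. By (6), both $\mathbb E'f-e^\epsilon\mathbb Ef$ and $\mathbb Ef-e^\epsilon\mathbb E'f$ are at most
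$$2(\sqrt\rho+b)e^{-x}+2\delta^2. \tag{8}$$
Taking $x=L$ makes (8) at most $\delta$, which proves (a).

In (b) we have $\rho L\to0$ and $bL=o(\sqrt{\rho L})$. Since $\kappa\ge1/n$, both $n$ and $L$ tend to infinity. Put $x_0=\log(\sqrt\rho/\delta)$, which lies in $[L/2,L]$. Taking $x=x_0+2$ eventually makes (8) at most $\delta$, which proves the upper bound in (b). So far we have used only upper estimates of $\rho$ and $\kappa$.

**Lower bound.** We use Kolmogorov's lower exponential inequality (Stout, 1974, Theorem 5.2.2). Let $T$ be a sum of independent centered variables bounded by $b$, with variance $s^2$. For each $\theta>0$,
$$\Pr[T>us]\ge e^{-(1+\theta)u^2/2}$$
whenever $u$ is sufficiently large and $ub/s$ is sufficiently small, both depending only on $\theta$.

Choose a neighbor for which $\operatorname{Var}T=(1-o(1))\rho$. Fix $\theta\in(0,1/2)$ and let $H=\{T>(1-\theta)\sqrt{2\rho x_0}\}$. Eventually $\Pr[H]\ge e^{-x_0}=\delta/\sqrt\rho$. For $\epsilon=(1-2\theta)\sqrt{2\rho x_0}$, inequality (6) eventually gives
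$${\Pr}'[H]-e^\epsilon\Pr[H]\ge(\theta-o(1))\sqrt{2x_0}\,\delta-\delta^2>\delta.$$
So a threshold learner violates $(\epsilon,\delta)$-privacy at $D$. Letting $\theta\to0$ completes the proof. ∎

## E Proof of Corollaries 1 and 2

The integral defining $\chi$ equals $\sup_v(R_zv-R_{z'}v)^2/\operatorname{Var}_{R_{z''}}(v)$. Taking $z''=z_j$ and summing over $j$ shows that
$$(R_zv-R_{z'}v)^2\le\chi\,\mathcal E(v)/n. \tag{9}$$

*Proof of Corollary 1.* By (9), $\rho\le\chi/n$. Local privacy gives $\kappa\le e^{\epsilon_0}/n$. It also gives $|R_z-R_{z'}|\le e^{\epsilon_0}R_{z''}$, so $\chi\le2e^{\epsilon_0}$. Theorem 2(a) now proves the privacy claim. For $D=(z,z'',\dots,z'')$ we have $\mathcal E(v)\le(n+e^{\epsilon_0})\operatorname{Var}_{R_{z''}}(v)$, which proves the lower bound on the resistance. ∎

*Proof of Corollary 2.* The formula for $\chi$ is a Gaussian integral. Three points lie in a plane, so $\chi$ is the same for all $d\ge2$.

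By the arithmetic–geometric mean inequality,
$$\log\frac{dR_z}{d\bar Q}\le-\log n+\frac1n\sum_j\log\frac{dR_z}{dQ_j}.$$
Under $R_z$, the last average is Gaussian with mean at most $2/\sigma^2$ and variance at most $4/\sigma^2$. By this and (9), Lemma 6 applies with $\kappa_0=n^{-0.9}$, $\alpha=e^{-\Omega(\log^2n)}$ and $r=\sqrt{\chi/n}$, uniformly in $d$ and $D$.

We obtain $\tilde\kappa\le2n^{-0.9}$ and $\tilde\rho\le(1+o(1))\chi/n$, while the law of $Y$ changes by $o(n^{-s})$. Theorem 2(b) with $\delta=n^{-s}/2$ gives the upper bound.

For the lower bound, fix $\theta>0$. Choose $z,z',z''$ and a bounded $v$, all involving at most two coordinates, such that
$$(R_zv-R_{z'}v)^2\ge(1-\theta)\chi\operatorname{Var}_{R_{z''}}(v)>0.$$
For $D=(z,z'',\dots,z'')$, this $v$ shows that $\tilde\rho\ge(1-\theta-o(1))\chi/n$. Apply Theorem 2(b) with $\delta=2n^{-s}$ and let $\theta\to0$. ∎

## F Proof of Theorem 3

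Implicit constants in this section depend on $d$ and $\omega$. In each coordinate, the normalizing constant of $R_z$ lies in $[\sigma/2,2\sigma]$. Hence:

- the density of $R_z$ is at most $(2/\sigma)^de^{-\|y-z\|_1/\sigma}$;
- $\mathbb E\|Y_j-z_j\|^2\lesssim\sigma^2$;
- the cell containing $z$ has $R_z$-mass at least $(2e)^{-d}$.

**Lemma 7.** *If $\bar Q(I)\ge K$ for every cell $I$, then $\rho+\kappa\lesssim\Gamma(\sigma)/n$.*

*Proof.* Let $U$ range over the unions of two adjacent cells. The density of each $Q_j$ varies by a factor of at most $e^{d+1}$ on each $U$. So $\bar Q$ has density $\gtrsim K\sigma^{-d}$, and $\kappa\lesssim1/K\lesssim\Gamma(\sigma)/n$.

Write $v_I$, $\operatorname{Var}_I$ and $\operatorname{Var}_U$ for means and variances under the uniform law on the indicated set. Every point lies in at most $2d$ of the sets $U$, so $\operatorname{Var}_{Q_j}(v)\gtrsim\sum_UQ_j(U)\operatorname{Var}_U(v)$. Summing over $j$,
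$$\mathcal E(v)\gtrsim K\Big(\sum_I\operatorname{Var}_I(v)+\sum_{I\sim I'}(v_I-v_{I'})^2\Big).$$

In a grid of side $1/\sigma$ with unit conductances, all effective resistances are $O(1/\sigma)$ for $d=1$, $O(\log(1/\sigma))$ for $d=2$, and $O(1)$ for $d\ge3$ (Lyons and Peres, 2016, Chapter 2). In each case this is $O(\sigma^d\Gamma(\sigma))$. Thus any two cells satisfy
$$(v_I-v_{I'})^2\lesssim\sigma^d\Gamma(\sigma)\mathcal E(v)/K.$$
Also, by Jensen's inequality and the density bound,
$$\Big(R_zv-\sum_IR_z(I)v_I\Big)^2\lesssim\sum_I\operatorname{Var}_I(v)\lesssim\mathcal E(v)/K.$$
Since $K\asymp n\sigma^d$, these two estimates give $\rho\lesssim\Gamma(\sigma)/n$. ∎

*Proof of (a).* Changing $z$ changes the unnormalized density and its integral by factors of at most $e^{d/\sigma}$ each. This proves local privacy.

For small $c$, the assumption on $\Gamma(\sigma)$ gives $K\ge4L$ and $\sigma^{-d}\le n$. Consider two neighboring databases. If either satisfies the hypothesis of Lemma 7, then Theorem 2(a) at that database gives both privacy inequalities, because Algorithm 2 is symmetric.

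Otherwise, each database has a cell with expected count below $K$. By Chernoff's bound, each produces $\bot$ with probability at least $1-e^{-K/3}\ge1-\delta$. The inequalities hold in this case too.

*Proof of (b).* If $D$ is spread, every cell has expected count at least $4K$. So $\bot$ has probability at most $ne^{-K/2}\le\delta$.

The excess risk is at most $2\sup_w|J(w;Y)-J(w;D)|$. Let $u_j=Y_j-z_j$ and $g_w=\nabla_z\ell(w,\cdot)$. By Taylor's theorem,
$$\Big|J(w;Y)-J(w;D)-\frac1n\sum_j\langle g_w(z_j),u_j\rangle\Big|\le\frac\lambda{2n}\sum_j\|u_j\|^2.$$
The right side has mean $O(\lambda\sigma^2)$. It remains to bound the linear term uniformly in $w$.

If a coordinate of $z_j$ is at distance $t$ from $\{0,1\}$, the corresponding coordinate of $\mathbb Eu_j$ is at most $2(t+\sigma)e^{-t/\sigma}$ in absolute value. Each layer of cells contains $O(n\sigma)$ examples. Hence $\frac1n\sum_j\|\mathbb Eu_j\|\lesssim\sigma^2$, and the means contribute $O(\zeta\sigma^2)$.

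For the centered part, telescope $g_w(z_j)$ along the centers of the dyadic cubes of sides $1,\frac12,\dots,2^{-k}$ that contain $z_j$. The final approximation error contributes $O(\lambda\sigma^2)$ in expectation. The increment at level $l$ is constant on each cube $P$ of that level and has norm $O((\zeta+\lambda)2^{-l})$. Uniformly in $w$, its contribution is therefore at most a constant times
$$(\zeta+\lambda)2^{-l}\,\frac1n\sum_P\Big\|\sum_{j:\,z_j\in P}(u_j-\mathbb Eu_j)\Big\|.$$
By Cauchy–Schwarz, the mean of this quantity is $\lesssim(\zeta+\lambda)\sigma\,2^{l(d/2-1)}/\sqrt n$. In all three cases for $d$, the sum over $l\le k$ is
$$\lesssim(\zeta+\lambda)\sigma^2\sqrt{k\,\Gamma(\sigma)/n}\lesssim(\zeta+\lambda)\sigma^2,$$
because $k\lesssim L$ and $\Gamma(\sigma)L\lesssim n$.

*Proof of (c).* Lemma 7 gives the upper bound on $\rho$.

For the lower bound, note that $\bar Q$ has density $O(n)$ when $D$ is spread. A log-concave law on the line satisfies a Poincaré inequality with constant at most $12$ times its variance (Bobkov, 1999), and this inequality tensorizes. So for Lipschitz $v$,
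$$\mathcal E(v)\lesssim n\sigma^2\int\|\nabla v\|^2dy.$$

Choose a constant $A$ such that every $R_z$ puts mass at least $0.9$ within distance $A\sigma$ of $z$. We may assume $A\sigma\le1/8$. Choose $z$ with $\|z-z_1\|\ge1/2$, and put $r=\|y-z_1\|$. Let $v$ vanish for $r\le A\sigma$, increase to $1$ as follows, and equal $1$ thereafter:

- linearly in $r$ on $[A\sigma,1/4]$ if $d=1$;
- linearly in $\log r$ on $[A\sigma,1/4]$ if $d=2$;
- linearly in $r$ on $[A\sigma,2A\sigma]$ if $d\ge3$.

Then $R_zv-Q_1v\ge0.8$. The integral $\int\|\nabla v\|^2$ is $O(1)$, $O(1/\log(1/\sigma))$ and $O(\sigma^{d-2})$, respectively. Thus $\mathcal E(v)\lesssim n/\Gamma(\sigma)$, which gives $\rho\gtrsim\Gamma(\sigma)/n$.

If threshold learners are private as stated, Lemma 5 gives $0.8\le2\epsilon\sqrt{\mathcal E(v)}+1/4$. Hence $\Gamma(\sigma)\lesssim n\epsilon^2$. ∎
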